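\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pv}{\mathit{pval}_{n,l}}
\newcommand{\rf}{\par\noindent\hangindent2.3em\hangafter1 }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large Moving Block Bootstrap in Arbitrary Norm and Dimension:\\[4pt]
A Sharp $n^{1/3}$ Threshold for Gaussian Time Series}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the ordinary moving block bootstrap confidence ball for the mean of a vector time series, at a level $1-\alpha>1/2$ and with a block length $l=o(n)$ that divides the sample size $n$. For stationary Gaussian series whose standardized autocovariances have a bounded first moment in operator norm, the ball is asymptotically valid, uniformly over all dimensions, norms and long run covariance matrices, if and only if $l/n^{1/3}\to\infty$. The usual mean squared error rule for $l$ is therefore exactly critical. In the critical regime we find the limiting worst-case coverage in closed form, except at one point, where it jumps from one half to zero. Above the threshold, the undercoverage is at most a constant times $n/l^3+b\log^4(1/b)$, where $b=l/n$, and the first term is sharp for $l=o(\sqrt n/\log n)$. For non-Gaussian series built from Lipschitz functions of Gaussian innovations, simultaneous intervals for $p$ means are asymptotically valid once $l$ dominates both $n^{1/3}$ and $\log p$. This reaches $\log p=o(n)$, and no block length $l=o(n)$ reaches $\log p\sim cn$. The balls may overcover, but their radius is asymptotically that of the Gaussian ball with known covariance.
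\end{abstract}

\section{Introduction}

The moving block bootstrap (MBB) of K\"unsch (1989) and Liu and Singh (1992) needs a block length $l$. For a fixed parameter, classical first order theory accepts essentially any $l\to\infty$ with $l/n\to0$. The familiar orders $n^{1/3}$, $n^{1/4}$ and $n^{1/5}$ come from higher order calculations [Hall et al. (1995)]. Shao and Politis (2013) made the block length visible at first order by holding $b=l/n$ fixed, in the manner of Kiefer and Vogelsang (2005), and examining the null law of the resampling p-value. For a scalar parameter this law can be tabulated. For a vector or a function it depends on the unknown long run covariance, and they estimated it by a second round of subsampling. Huang and Shao (2016) later found that fixed-$b$ subsampling can undercover severely when the dimension is large. It is thus unclear whether any block length makes block resampling reliable for all dimensions and norms at once.

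We answer this question for the MBB applied to the mean. Take the largest rejection probability at nominal level $\alpha<1/2$ over all dimensions, all norms, and all stationary Gaussian series whose standardized autocovariances have first moment at most $A$. Suppose that $l/n\to0$ and
\begin{equation}\label{eq:theta}
\theta_n:=\frac{\sqrt3\,A}{2}\Big(\frac{n}{l^3}\Big)^{1/2}\longrightarrow\theta .
\end{equation}
Writing $z_\alpha$ for the upper $\alpha$ point of the standard normal distribution $\Phi$, we show that this probability tends to
\[
1-\Phi\Big(\sqrt{z_\alpha^2-\theta^2}\Big)\quad\text{if }\theta<z_\alpha,\qquad\text{and to}\quad 1\quad\text{if }\theta>z_\alpha .
\]
So blocks of larger order than $n^{1/3}$ give valid confidence balls with no condition on the dimension, the norm or the eigenvalues of the covariance. Blocks of smaller order give worst-case coverage zero. We also obtain a finite sample bound, which is of order $n^{-1/2}\log^3n$ for a suitable $l$. For a class of non-Gaussian series with Lipschitz dependence on Gaussian innovations, validity holds if $l$ also dominates a complexity index of the norm. For the maximum norm on $\R^p$ this index is at most $\log(2p)$, and the resulting range $\log p=o(n)$ is optimal for the procedure.

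In much of this range the bootstrap is inconsistent, and validity comes from another source. The vector of bootstrap weights has a random length, whose relative fluctuation is of order $\sqrt b$. The tail probability of a Gaussian norm is convex above its median, so this fluctuation tends to enlarge the critical value. Cutting the series into blocks shrinks the critical value by a relative amount of order at most $1/l$. Neither effect matters at first order in a fixed dimension. In high dimension the norm concentrates, and coverage is decided by the ratio of the two effects, which is $\theta_n$.

Most work on high dimensional resampling proves consistency by combining a Gaussian approximation with an anti-concentration inequality. See Chernozhukov et al. (2013) and Giessing and Fan (2020) for independent data, and Zhang and Cheng (2014), Zhang and Wu (2017) and Chang et al. (2024) for time series. These papers allow much wider classes of distributions than we do and give two-sided coverage statements. They concern particular norms or classes of sets, and for the maximum norm they restrict $\log p$ to a fractional power of $n$. Even for independent log-concave data, the Gaussian approximation in general needs $\log p=o(n^{1/3})$ [Fang and Koike (2021)]. Two earlier contributions are closer in aim to ours. Arlot et al. (2010) obtained dimension-free confidence regions for independent Gaussian or bounded symmetric vectors by adding explicit remainder terms to resampling thresholds. Deng (2020) showed that a slight inflation of the bootstrap quantile of a maximum can replace anti-concentration. Here the data are dependent and the procedure is unmodified: the block length itself supplies the margin.

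Section~\ref{sec:mean} defines the procedures. Section~\ref{sec:gauss} treats Gaussian series and Section~\ref{sec:nongauss} non-Gaussian series. Section~\ref{sec:concl} lists open questions, and the proofs are in Section~\ref{sec:app}.

\section{Inference for the mean}\label{sec:mean}

Let $X_1,\dots,X_n$ be observations of a stationary series in $\R^p$ with mean $\mu$, autocovariances $\Gamma(h)=\cov(X_{t+h},X_t)$ and positive definite long run covariance $\Sigma=\sum_h\Gamma(h)$. Let $\|\cdot\|$ be any nonrandom norm on $\R^p$. We reserve $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\op}$ for the spectral norm, and put $\bar\Phi=1-\Phi$. Throughout, $0<\alpha<1/2$, the number of blocks $K=n/l=1/b$ is an integer with $K\ge2$, and $N=n-l+1$. All p-values are evaluated at the true mean.

\subsection{Subsampling}

The subsampling p-value of Shao and Politis (2013) is the fraction of the $N$ block means $\bar X_{j,j+l-1}$ for which
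\[
\sqrt l\,\|\bar X_{j,j+l-1}-\bar X_n\|\ge\sqrt n\,\|\bar X_n-\mu\| .
\]
No choice of $l$ protects it against the dimension. Take independent $N(\mu,I_p)$ data and the Euclidean norm, and let $p\to\infty$ with $n$ and $l$ fixed. After division by $\sqrt p$, the left side tends to $\sqrt{1-b}$ for each $j$ and the right side tends to $1$. The p-value is then zero with probability tending to one, so adjusting the nominal level cannot help. This is an extreme case of the coverage bound of Huang and Shao (2016).

\subsection{Moving block bootstrap}

Draw $I_1,\dots,I_K$ independently and uniformly from $\{1,\dots,N\}$, and let $\bar X_n^*$ be the mean of the $K$ blocks of length $l$ that start at these points. With $P^*$ and $\E^*$ referring to this draw, the MBB p-value is
\[
\pv=P^*\big(\|\bar X_n^*-\bar X_n\|\ge\|\bar X_n-\mu\|\big).
\]
Let $\hat q=\inf\{r:P^*(\sqrt n\|\bar X_n^*-\bar X_n\|\le r)\ge1-\alpha\}$. The closed ball with center $\bar X_n$ and radius $\hat q/\sqrt n$ misses $\mu$ exactly when $\pv\le\alpha$.

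Let $M_t$ be the number of resampled blocks that contain $t$. Put $w_t=M_t-1$ for $1\le t\le n$, $w_t=0$ for other integers $t$, and $u=w/\sqrt n$. Since $\sum_tu_t=0$,
\[
\sqrt n(\bar X_n^*-\bar X_n)=X(u):=\sum_tu_t(X_t-\mu).
\]
For long blocks and small $b$, the length $|u|$ is close to $1$ with standard deviation about $\sqrt{b/3}$. The corresponding weight vectors for subsampling all have the same length. This difference explains why the two methods behave so differently in high dimension.

\section{Gaussian series}\label{sec:gauss}

Fix $A>0$. Our only assumption on the dependence is the following.

\medskip
(A.1) The numbers $\gamma_h=\|\Sigma^{-1/2}\Gamma(h)\Sigma^{-1/2}\|_{\op}$ satisfy $\sum_{h\in\mathbb Z}|h|\gamma_h\le A$.
\medskip

The assumption is invariant under linear changes of coordinates and does not restrict $\Sigma$. Define the worst-case size
\[
S_{n,l}(\alpha)=\sup P(\pv\le\alpha),
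\]
where the supremum is over all $p$, all norms on $\R^p$, and all stationary Gaussian series satisfying (A.1).

\subsection{The critical block length}

\begin{theorem}\label{th:limit}
Suppose that $l/n\to0$ and that $\theta_n$ in \eqref{eq:theta} tends to $\theta\in[0,\infty]$. Then
\[
S_{n,l}(\alpha)\longrightarrow
\begin{cases}
\bar\Phi\big(\sqrt{z_\alpha^2-\theta^2}\big),&\theta<z_\alpha,\\
1,&\theta>z_\alpha,
\end{cases}
\]
and $\liminf S_{n,l}(\alpha)\ge1/2$ if $\theta=z_\alpha$. Hence, among sequences with $l/n\to0$, we have $\limsup S_{n,l}(\alpha)\le\alpha$ if and only if $l/n^{1/3}\to\infty$.
\end{theorem}

For $0<\theta<z_\alpha$ the limit is attained by a simple model. It has the Euclidean norm, a dimension of order $n^{2/3}$, and independent coordinates that follow the same moving average.

\begin{remark}
For that moving average, the MBB variance estimator has asymptotic relative bias $-A/l$ and relative variance $4l/(3n)$ [K\"unsch (1989)]. Its mean squared error is smallest at $l_0=(3A^2n/2)^{1/3}$, for which $\theta^2=1/2$. At a nominal level of $5\%$, the limiting worst-case size is thus about $6.9\%$ for $l\sim l_0$. For $l\le0.56\,l_0$ it is $100\%$.
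\end{remark}

\subsection{Coverage error and fixed-$b$ calibration}

\begin{theorem}\label{th:rate}
(a) There is a constant $C$, depending only on $\alpha$ and $A$, such that for all $n$ and $l$,
\[
S_{n,l}(\alpha)\le\alpha+C\Big\{\frac n{l^3}+b\log^4\frac1b\Big\}.
\]
One constant serves for all $\alpha$ in a compact subset of $(0,1/2)$.

(b) If $l/n^{1/3}\to\infty$ and $l=o(\sqrt n/\log n)$, then $S_{n,l}(\alpha)-\alpha$ is eventually between two positive multiples of $n/l^3$.
\end{theorem}

A block length of order $\sqrt n/\log n$ gives undercoverage $O(n^{-1/2}\log^3n)$. Part (a) also applies when $b$ is small and fixed. Lowering the nominal level by the displayed error term then gives a calibration that is valid in finite samples, involves neither $\Sigma$ nor the norm, and needs no second round of resampling. We have not computed the constant.

\begin{remark}
The upper bounds extend to Gaussian series in a separable Banach space, provided that (A.1) holds for every finite dimensional projection, restricted to its support. Write $\|x\|=\sup_j|a_j(x)|$ for a sequence of linear functionals, and compute the p-value from the first $k$ of them. There are finitely many bootstrap samples, and strict inequalities between norms persist for large $k$. So $\pv\le\alpha$ implies that the $k$th p-value is eventually at most $\alpha$, and Fatou's lemma applies. Uniform bands for a continuous mean curve are an example.
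\end{remark}

\section{Non-Gaussian series}\label{sec:nongauss}

Let $\epsilon_t$ be independent standard Gaussian vectors of any dimension. We consider the following models.

\medskip
(A.2) With $\Sigma$ the long run covariance of the series,
\[
\Sigma^{-1/2}(X_t-\mu)=\sum_{m\ge0}F_m(\epsilon_t,\dots,\epsilon_{t-m}),
\]
where $F_m$ has mean zero and Euclidean Lipschitz constant $a_m$, and $\sum_m(m+1)^2a_m\le A$.
\medskip

Examples are short memory linear filters of vectors with independent uniform or folded normal coordinates, and Lipschitz transforms of finite Gaussian moving averages, as long as the constants stay bounded after standardization by $\Sigma$. Skewness is allowed.

Let $D$ be the logarithm of the smallest cardinality of a set $\mathcal A\subset\R^p$ such that
\[
\tfrac12\|x\|\le\max_{a\in\mathcal A}\langle a,x\rangle\le\|x\|\qquad\text{for all }x .
\]
If the norm comes from an inner product, we put $D=1$ instead. The maximum norm has $D\le\log(2p)$. Standard nets give $D\le p\log5$ for every norm on $\R^p$, and $D\le2k\log9$ for the spectral norm of $k\times k$ matrices. Let $q$ be the $1-\alpha$ quantile of the norm of an $N(0,\Sigma)$ vector.

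\begin{theorem}\label{th:nongauss}
Let $l/n\to0$ and $l/n^{1/3}\to\infty$. The dimension, the norm and the law of the series may depend on $n$, with $A$ fixed. Suppose that either (i) the series is Gaussian and satisfies (A.1), or (ii) it satisfies (A.2) and $D=o(l)$. Then
\[
\limsup_{n\to\infty}P(\pv\le\alpha)\le\alpha\qquad\text{and}\qquad \hat q/q\to1\quad\text{in probability}.
\]
\end{theorem}

The coverage may tend to one, but by the second statement this costs nothing in the radius to first order. If $D=o(n)$, a block length of order $\sqrt{nD}$ meets all the conditions. Under (A.2) the theorem therefore covers every norm when $p=o(n)$, the maximum norm when $\log p=o(n)$, and inner product norms in all dimensions. The range for the maximum norm cannot be enlarged.

\begin{theorem}\label{th:sharp}
Let the entries of $X_1,\dots,X_n$ be independent and uniform on $[-\sqrt3,\sqrt3]$, so that (A.2) holds with $A=2$. Use the maximum norm, and let $n^{-1}\log p\to c\in(0,\infty)$. Then $\pv\to0$ in probability for every sequence $l=o(n)$.
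\end{theorem}

\section{Conclusion}\label{sec:concl}

When coverage is required uniformly over dimensions and norms, the block length matters at first order. For the Gaussian series considered here, the MBB needs blocks of larger order than $n^{1/3}$, and with such blocks and $l=o(n)$ it is asymptotically valid without any correction. This supports the use of the relatively long blocks for which fixed-$b$ theory was designed.

Several questions remain. (1) We have no matching lower bound for the term $b\log^4(1/b)$, and the logarithms may be unnecessary. Explicit constants would turn Theorem~\ref{th:rate} into a usable table. (2) Our results concern the mean and nonrandom block lengths. Nonlinear estimators, data driven block lengths and bands for the marginal distribution function are not covered. (3) Assumption (A.2) excludes heavy tails and discrete data. (4) The condition $D=o(l)$ gives the optimal range of dimensions when $l$ can be chosen, but it need not be necessary for a given $l$.

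\section{Appendix}\label{sec:app}

By a change of coordinates, applied also to the norm, we take $\mu=0$ and $\Sigma=I$. This does not change $D$. Constants $C,c>0$ never depend on $n$, $l$, $p$, the norm or the particular series. Let $g\sim N(0,I_p)$, and write
\[
G(r)=P(\|g\|\ge r),\qquad W=\E\|g\|,\qquad Z=\sqrt n\,\bar X_n,\qquad L=\log K .
\]
Let $\sigma$ be the Euclidean Lipschitz constant of the norm. We use the following standard facts.

\medskip
(F1) The norm of a centered Gaussian vector increases stochastically when its covariance increases in the positive semidefinite order [Anderson (1955)].

(F2) The function $r\mapsto\Phi^{-1}\{1-G(r)\}$ is concave on $(0,\infty)$ [Ehrhard (1983)] and has slope at least $1/\sigma$ [Borell (1975)]. Since $G(r)\ge2\bar\Phi(r/\sigma)$, it follows that $W\le2r$ whenever $G(r)\le1/2$, and that $G(xW)\le Ce^{-cx^2}$ for $x\ge0$.

(F3) Let $(Y,Y')$ be centered and jointly Gaussian, with largest canonical correlation at most $\rho$. For bounded even functions $f,f'$ and $\rho\le s\le1$,
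\[
|\cov\{f(Y),f'(Y')\}|\le(\rho/s)^2\,\|f(Y)\|_{L^{1+s}}\|f'(Y')\|_{L^{1+s}} .
\]
Indeed, the Hermite components $f_k,f_k'$ of degree $k$ contribute at most $\rho^k\|f_k\|_{L^2}\|f'_k\|_{L^2}$, those of degree one vanish, and hypercontractivity gives $\sum_ks^k\|f_k\|_{L^2}^2\le\|f\|^2_{L^{1+s}}$ [Janson (1997), Chapters 4 and 5].

(F4) If two centered Gaussian vectors satisfy $\E(Y_i-Y_j)^2\le\E(Y_i'-Y_j')^2$ for all $i,j$, then $\E\max_iY_i\le\E\max_iY_i'$. This is the Sudakov--Fernique inequality [Adler and Taylor (2007), Chapter 2].

\subsection{The bootstrap weights}

The central limit theorem implied by the first lemma is a case of Jammalamadaka and Janson (1986). We also need the moments.

\begin{lemma}\label{lem:U}
Let $\kappa$ be a symmetric kernel with $|\kappa|\le1$ and $\max_x\E|\kappa(x,I_1)|\le12b$, and let $U=\sum_{i<j}\kappa(I_i,I_j)$. Then $\var U=O(K)$, and for each fixed $k$,
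\[
\E(U-\E U)^k=m_k(\var U)^{k/2}+O(K^{(k-1)/2}),
\]
where $m_k$ is the $k$th standard normal moment.
\end{lemma}

\begin{proof}
Center $\kappa$ and expand the power as a sum over $k$-tuples of edges $\{i,j\}$. Each expectation factors over the connected components of the resulting multigraph. A component with only one edge has expectation zero. A component with $v$ vertices has expectation $O(b^{v-1})$, as one sees by integrating out the leaves of a spanning tree in turn, and it has $O(K^v)$ labelings. Hence graphs with $j$ components contribute $O(K^j)$, and only $j\le k/2$ matters. Graphs with $j=k/2$ correspond to the $m_k$ pairings of the edges. Each pairing contributes $(\var U)^{k/2}+O(K^{k/2-1})$, the error coming from the requirement that different components have disjoint labels.
\end{proof}

Let $(T^hv)_t=v_{t-h}$, and let $u'=w'/\sqrt n$ be an independent copy of $u$. Call the pair $(u,u')$ \emph{good} if
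\[
|u|^2,\,|u'|^2\in[3/4,2],\qquad \max_t|w_t|\le L,\qquad\max_t|w_t'|\le L,\qquad|\langle u,u'\rangle|\le L\sqrt b .
\]

\begin{lemma}\label{lem:w}
The following hold as $K\to\infty$, uniformly in $l$.

(a) $\E|u|^2=1+O(b)$, and $\E(|u|^2-1)^{2k}=O(b^k)$ for each $k$. If also $l\to\infty$, then $(|u|^2-1)/\sqrt{4b/3}$ converges to $N(0,1)$ in distribution and with all moments.

(b) For $h\ne0$, $\frac12|u-T^hu|^2=l^{-1}\{\min(|h|,l)+|h|\xi_h\}$, where $\E\xi_h^2\le Cb$.

(c) The pair $(u,u')$ is good with probability $1-O(b^{10})$.
\end{lemma}

\begin{proof}
(a) We have $|u|^2=n^{-1}\sum_tM_t^2-1=2bU$, with kernel $\kappa(x,y)=(1-|x-y|/l)_+$. Now $0\le\E\kappa(x,I_1)\le l/N$, and the upper bound is attained outside a fraction $O(b)$ of the values of $x$. Thus $\E\kappa=b+O(b^2)$ and $\var\E(\kappa\mid I_1)=O(b^3)$. When $l\to\infty$ we also have $\E\kappa^2\sim2b/3$, so that $\var U\sim K/3$. Apply Lemma~\ref{lem:U}.

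(b) Let $B_x$ be the indicator sequence of the block starting at $x$, and put
\[
\kappa_h(x,y)=\langle B_x-T^hB_x,\,B_y-T^hB_y\rangle/(2|h|).
\]
This kernel is bounded by one and vanishes unless $x-y$ is at distance less than $l$ from $0$, $h$ or $-h$. So Lemma~\ref{lem:U} applies to its $U$-statistic $U_h$, and
\[
|M-T^hM|^2=2K\min(|h|,l)+4|h|U_h .
\]
The sequence $\E M_t$ is unimodal with values in $[0,2]$. Hence $0\le4|h|\E U_h\le|\E M-T^h\E M|^2\le8|h|$, and $\E U_h^2\le CK$. Replacing $M$ by $w$ changes $|M-T^hM|$ by at most $\sqrt{2|h|}$, and so changes its square by $O(|h|\sqrt K)$ in $L^2$. Divide by $2n$.

(c) The lengths are controlled by (a). On each of $K$ intervals of length $l$, $\max M_t$ is bounded by a binomial variable with mean at most $4$. Therefore $P(\max_t|w_t|>L)\le K(4e/L)^L=O(b^{10})$. Fix $w'$ with $|u'|^2\le2$ and $\max_t|w_t'|\le L$. Since $\sum_tw_t'=0$,
\[
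\langle u,u'\rangle=K^{-1}\sum_{i=1}^K l^{-1}\langle B_{I_i},w'\rangle .
\]
The summands are independent, bounded by $L$, and have second moment at most $4$. Their mean is $n^{-1}\sum_{t=1}^n(\E M_t-n/N)w_t'=O(bL)$, because $\E M_t=n/N$ for $l\le t\le N$. Bernstein's inequality gives $P(|\langle u,u'\rangle|>L\sqrt b)\le2e^{-cL^2}$.
\end{proof}

\subsection{The bootstrap distribution of a Gaussian series}

In this subsection the series is Gaussian and satisfies (A.1), $n/l^3$ is bounded, and $K$ is large. Thus $1/l\le C\sqrt b$. Covariances are computed with the weights held fixed. Since $\sum_h\Gamma(h)=I$,
\begin{equation}\label{eq:cov}
\cov\{X(u),X(v)\}=\langle u,v\rangle I+\sum_{h\ne0}\Gamma(h)\langle u,T^hv-v\rangle ,
\end{equation}
and $\langle u,T^hu-u\rangle=-\frac12|u-T^hu|^2$. Taking the constant weights that define $Z$ gives
\begin{equation}\label{eq:Z}
\|\var Z-I\|_{\op}\le A/n,\qquad\|\cov\{X(u),Z\}\|_{\op}\le2A\max_t|w_t|/n\le2A/l .
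\end{equation}
The vectors $\tilde X(u)=X(u)-\E\{X(u)\mid Z\}$ are jointly independent of $Z$. By \eqref{eq:Z}, their covariances differ from \eqref{eq:cov} by $O(l^{-2})=O(b)$ in operator norm.

Let $Y$ stand for either $X$ or $\tilde X$. By Lemma~\ref{lem:w}(b),
\begin{equation}\label{eq:var}
\big\|\var Y(u)-|u|^2I\big\|_{\op}\le A/l+b\chi,\qquad\text{where }\chi=\chi(u)\ge0,\quad\E\chi^2\le C .
\end{equation}
Each weight sequence $w$ has total variation at most $3K$. For a good pair, the last sum in \eqref{eq:cov} therefore has norm at most $3AL/l$, and so
\begin{equation}\label{eq:good}
\var Y(u)\succeq I/2,\qquad\var Y(u')\succeq I/2,\qquad\|\cov\{Y(u),Y(u')\}\|_{\op}\le CL\sqrt b .
\end{equation}

Let $\hat\nu$ be the law of $\|Y(u)\|$ given the data. Put $\nu=\E\hat\nu$ and $\bar G(r)=\nu[r,\infty)$. For $0<a<1$, let $q_a$ be the $1-a$ quantile of $\hat\nu$, defined in the same way as $\hat q$, and let $V=\bar G(q_a)$. Canonical correlations were used to bound the variance of a resampling distribution by Bai et al. (2016). Here the symmetry of the norm lets us use their squares.

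\begin{lemma}\label{lem:fluct}
(a) For every Borel set $J$, $\var\hat\nu(J)\le CL^2b\,\min[1,L^2\{\nu(J)+b\}^2]$.

(b) Uniformly in $a$, we have $P(|V-a|>x)\le CL^2b/x^2$ for $x>0$, and $|\E V-a|\le CL^4b$.
\end{lemma}

\begin{proof}
(a) The variance is the average over $(u,u')$ of the covariance of the indicators of $\|Y(u)\|\in J$ and $\|Y(u')\|\in J$. Pairs that are not good contribute $O(b^{10})$. For good pairs, (F3) applies with $\rho=CL\sqrt b$, by \eqref{eq:good}. The choice $s=1$ gives the first bound. For the second take $s=1/L$. Then $x^{1/(1+s)}\le e(x+b)$ on $[0,1]$, and it remains to average over the independent $u$ and $u'$.

(b) The function $\bar G$ is strictly decreasing on $[0,\infty)$. The only possible atom of $\nu$ is at zero, and it has mass $O(b^{10})$ by \eqref{eq:good}. For $v\in[0,1]$ put
\[
\hat F(v)=\hat\nu\{r:\bar G(r)\le v\},\qquad d(v)=\hat F(v)-v .
\]
Then $\hat F$ is nondecreasing, $\hat F(V-)\le a<\hat F(V)$, and $\E d(v)=O(b^{10})$. By (a),
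\[
\|d(v)\|_{L^2}\le CL\sqrt b,\qquad\|d(v)-d(v')\|_{L^2}\le CL^2\sqrt b\,(|v-v'|+b).
\]
If $V>a+x$ then $d(a+x)\le-x$, and if $V<a-x$ then $d(a-x)>x$. This proves the tail bound. Integrating it gives $\E(V-a)^2\le CL^3b$.

Let $\sqrt b\le\delta\le1$. Bisect the parts of $[a-\delta,a]$ and $[a,a+\delta]$ that lie in $[0,1]$ repeatedly, until $\delta2^{-j}\le2b$. At stage $j$ there are $O(2^j)$ increments of $d$, and the largest has $L^2$ norm at most $CL^2\sqrt b\,\delta2^{-j/2}$. By monotonicity of $\hat F$, points between the final grid points add at most $2b$. Summing over $j$,
\[
\Big\|\sup_{|v-a|\le\delta}|d(v)-d(a)|\Big\|_{L^2}\le CL^2\sqrt b\,\delta .
\]
Using $O(L)$ dyadic values of $\delta$, we see that $Q=\sup_v|d(v)-d(a)|/(|v-a|+\sqrt b)$ satisfies $\E Q^2\le CL^5b$. The inequalities $\hat F(V-)\le a<\hat F(V)$ give
\[
|V-a+d(a)|\le Q\,(|V-a|+\sqrt b).
\]
Take expectations and apply the Cauchy--Schwarz inequality.
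\end{proof}

The next lemma weighs the random length of $u$ against the bias in \eqref{eq:var}.

\begin{lemma}\label{lem:smooth}
Let $G(r_0)=\bar\Phi(z)$, with $z$ in a fixed compact subset of $(0,\infty)$, and let $\eta\ge0$.

(a) If $b\to0$, $\theta_n\to\theta<\infty$ and $\eta=o(\sqrt b)$, then $\bar G\{r_0(1+\eta)\}\ge\bar\Phi(\sqrt{z^2+\theta^2})-o(1)$.

(b) If $\eta\le(A+2)b$ and $\Delta=\theta_n+\sqrt b$ is small enough, then $\bar G\{r_0(1+\eta)\}\ge G(r_0)-C\Delta^2$.
\end{lemma}

\begin{proof}
Put $x=1-|u|^2+A/l+b\chi$, so that $\var Y(u)\succeq(1-x)I$ and $\E x^2\le Cb$. Let
\[
\lambda=\sqrt{b/3},\qquad\zeta=(\E|u|^2-|u|^2)/(2\lambda).
\]
By Lemma~\ref{lem:w}(a), $\zeta$ is centered and converges to $N(0,1)$ with all moments. Note that $A/(2l)=\lambda\theta_n$. On the event $|x|\le1/2$, which has probability at least $1-Cb$,
\[
\frac{1+\eta}{\sqrt{1-x}}\le1+\frac x2+Cx^2+2\eta\le1+\lambda(\zeta+\theta_n+\varepsilon),
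\]
where $\varepsilon=(Cb+b\chi+Cx^2+2\eta)/\lambda\ge0$ has mean at most $C(\sqrt b+\eta/\sqrt b)$.

The concave function in (F2) lies below a supporting line at $r_0$. So there is a nonrandom $k\ge0$ with $G(r_0y)\ge\bar\Phi\{z+k(y-1)/\lambda\}$ for all $y>0$. With (F1), this yields
\begin{equation}\label{eq:key}
\bar G\{r_0(1+\eta)\}\ge\E\bar\Phi\{z+k(\zeta+\theta_n+\varepsilon)\}-Cb .
\end{equation}
The norm enters the right side only through $k$.

In case (a), $\zeta+\theta_n+\varepsilon$ converges to $N(\theta,1)$ in Kolmogorov distance. The integrand is a monotone function of this variable with values in $[0,1]$. Uniformly in $k$ and $z$, the expectation in \eqref{eq:key} is therefore
\begin{equation}\label{eq:normal}
\bar\Phi\Big(\frac{z+k\theta}{\sqrt{1+k^2}}\Big)+o(1).
\end{equation}
The argument of $\bar\Phi$ is at most $\sqrt{z^2+\theta^2}$, which proves (a).

For (b), Taylor's formula gives
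\[
\E\bar\Phi(z+k\zeta)=\bar\Phi(z)+\tfrac12z\Phi'(z)k^2\E\zeta^2+O(k^3).
\]
So there is $k_0>0$ such that, for $k\le k_0$, the expectation in \eqref{eq:key} is at least $\bar\Phi(z)+ck^2-Ck\Delta\ge\bar\Phi(z)-C\Delta^2$. For $k>k_0$ use \eqref{eq:normal} with $\theta=0$. As $\Delta\to0$, the expectation is at least $\bar\Phi(z/\sqrt{1+k_0^2})-o(1)$, which eventually exceeds $\bar\Phi(z)$.
\end{proof}

\subsection{Proofs of Theorems \ref{th:limit} and \ref{th:rate}}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
\emph{Upper bound.} Let $\theta<z_\alpha$, and take $z>0$ with $z^2+\theta^2<z_\alpha^2$. Define $r_0$ by $G(r_0)=\bar\Phi(z)$, and let $r=r_0(1+A/n)$. Lemmas~\ref{lem:smooth}(a) and \ref{lem:fluct}(a), with $Y=X$, show that $\hat\nu[r,\infty)>\alpha$ with probability tending to one. On that event $\hat q\ge r$. By \eqref{eq:Z} and (F1),
\[
P(\pv\le\alpha)=P(\|Z\|>\hat q)\le\bar\Phi(z)+o(1),
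\]
uniformly over series and norms. Let $z$ increase to $\sqrt{z_\alpha^2-\theta^2}$.

\emph{Lower bound.} Let $m=\lceil2A\rceil$ and use the Euclidean norm. Take the Gaussian series with
\begin{equation}\label{eq:ex}
\Gamma(0)=(1-A/m)I_p,\qquad\Gamma(\pm m)=\frac A{2m}I_p,\qquad\Gamma(h)=0\ \text{ otherwise}.
\end{equation}
Its spectral density is nonnegative, $\Sigma=I$, and (A.1) holds. For $n\ge m$ we have $\var Z=(1-A/n)I$. By \eqref{eq:cov} and Lemma~\ref{lem:w}(b), $\var X(u)=R^2I$ with
\begin{equation}\label{eq:R}
R^2=|u|^2-\frac Al\Big\{\frac{\min(m,l)}m+\xi_m\Big\}.
\end{equation}

Suppose that $\theta<\infty$. Then $\lambda^{-1}\log R\to N(-\theta,1)$ in distribution, where $\lambda=\sqrt{b/3}$. Fix $k>0$, let $p=\lceil k^2/(2\lambda^2)\rceil$, and put $\psi(r)=\sqrt{2p}\log(r/\sqrt p)$. Then $\psi(|Z|)\to N(0,1)$, and the image of $\nu$ under $\psi$ tends to $N(-k\theta,1+k^2)$. By Lemma~\ref{lem:fluct}(a), $\psi(\hat q)$ converges in probability to the $1-\alpha$ quantile of the latter law. Hence
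\[
P(\pv\le\alpha)\to\bar\Phi\big(z_\alpha\sqrt{1+k^2}-k\theta\big).
\]
The infimum over $k$ of the argument is $\sqrt{z_\alpha^2-\theta^2}$ if $\theta\le z_\alpha$, and $-\infty$ otherwise.

Suppose that $\theta=\infty$, so that $l\sqrt b\to0$. By \eqref{eq:R} and Lemma~\ref{lem:w}, $P^*(R^2\ge1-A/n)\le\alpha$ for all large $n$. Fix such an $n$ and let $p\to\infty$. In probability, $|Z|^2/p\to1-A/n$, and $|X(u)|^2/p\to R^2$ for each of the finitely many values of $u$. Thus $S_{n,l}(\alpha)=1$.

The last assertion of the theorem follows by passing to subsequences along which $\theta_n$ converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
We may assume that $\Delta=\theta_n+\sqrt b$ is small, since otherwise (a) is trivial. We take $Y=\tilde X$, so the quantiles $q_a$ are independent of $Z$. Put $G_n(r)=P(\|Z\|>r)$.

If $\max_t|w_t|\le L$, then $X(u)-\tilde X(u)$ has covariance at most $(CL/n)^2I$, by \eqref{eq:Z}. By (F1) and (F2), its norm then exceeds $bW$ with probability at most $C\exp(-cl^2/L^2)=O(b^{10})$. Lemma~\ref{lem:w}(c) and Markov's inequality now give
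\[
P^*\{\|X(u)-\tilde X(u)\|>bW\}\le b
\]
outside an event of probability $O(b^9)$. When this inequality holds, $q_{\alpha+b}-bW\le\hat q\le q_{\alpha-b}+bW$. Consequently,
\begin{equation}\label{eq:sandwich}
\E G_n(q_{\alpha-b}+bW)-Cb\le P(\pv\le\alpha)\le\E G_n(q_{\alpha+b}-bW)+Cb .
\end{equation}
Fix $\alpha<\alpha_1<\alpha_2<1/2$, and call $r$ \emph{central} if $\bar G(r)\in[\alpha/2,\alpha_1]$. By Lemma~\ref{lem:fluct}(b),
\begin{equation}\label{eq:central}
P(q_{\alpha\pm b}\text{ is not central})\le CL^2b,\qquad|\E\bar G(q_{\alpha\pm b})-\alpha|\le CL^4b .
\end{equation}

(a) Let $r$ be central, and write $r=r_0\{1+(A+2)b\}$. We claim that $G(r_0)\le\alpha_2$. Otherwise, Lemma~\ref{lem:smooth}(b) at the point $G^{-1}(\alpha_2)>r_0$ would give $\bar G(r)\ge\alpha_2-C\Delta^2>\alpha_1$. So $W\le2r_0$ by (F2), and $r-bW\ge r_0(1+Ab)$. By \eqref{eq:Z} and (F1),
\[
G_n(r-bW)\le G(r_0)\le\bar G(r)+C\Delta^2 .
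\]
The last step is Lemma~\ref{lem:smooth}(b) if $G(r_0)\ge\alpha/2$, and is trivial otherwise. Combining this with \eqref{eq:sandwich} and \eqref{eq:central} proves (a). All constants are locally uniform in $\alpha$.

(b) In this range $L^4b=o(n/l^3)$, so only the lower bound needs proof. Use the series \eqref{eq:ex} and the Euclidean norm. By \eqref{eq:Z} and \eqref{eq:R}, $\var\tilde X(u)=(1-x)I$, where $\E x=A/l+O(b)$ and $\E x^2\le Cb$.

Let $H(y)=P\{\log(|g|^2/p)\ge y\}$. Then $-H'(y)=c_p\exp\{p(1+y-e^y)/2\}$, with $c_p$ of exact order $\sqrt p$. It follows that $|H'|\le C\sqrt p$ and $|H''|\le Cp$, and that $-H'\ge c\sqrt p$ wherever $H\in[\alpha/4,1/2]$. With $y=\log(r^2/p)$ we have $\bar G(r)=\E H\{y-\log(1-x)\}$. Expand to first order in $x$. The remainder is at most $Cpx^2$, by Taylor's formula if $|x|\le1/2$ and trivially otherwise. Thus
\begin{equation}\label{eq:taylor}
|\bar G(r)-G(r)-H'(y)A/l|\le Cpb .
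\end{equation}
Take $p=\lceil(\delta n/l^2)^2\rceil$ for a small fixed $\delta>0$. Then $\sqrt p/l\sim\delta n/l^3$ and $pb\sim\delta^2n/l^3$, and both tend to zero. For large $n$, every central $r$ therefore has $G(r)\in[\alpha/4,1/2]$, and hence $W\le2r$. By \eqref{eq:taylor},
\[
G_n(r+bW)\ge G(r)-C\sqrt p\,b\ge\bar G(r)+(c\delta-C\delta^2)\,n/l^3 .
\]
Choose $\delta$ so that $c\delta-C\delta^2>0$, and apply \eqref{eq:sandwich} and \eqref{eq:central}.
\end{proof}

\subsection{Proofs of Theorems \ref{th:nongauss} and \ref{th:sharp}}

Assume (A.2) and write $F_{m,t}=F_m(\epsilon_t,\dots,\epsilon_{t-m})$. The matrix $\cov(F_{m,t+h},F_{m',t})$ vanishes unless $-m'\le h\le m$. By the Gaussian Poincar\'e inequality, its norm is at most $a_ma_{m'}$. So (A.1) holds with $A^2$ in place of $A$.

The next lemma is a Gaussian approximation whose error is measured relative to $W$. It uses the Stein kernel of Chatterjee (2009). The interpolation bound \eqref{eq:stein} is a version, for a general norm, of the transport bound of Ledoux et al. (2015).

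\begin{lemma}\label{lem:stein}
Assume (A.2). Let $v_1,\dots,v_n\in\R^j$ be nonrandom, where $j\in\{1,2\}$, and let $S=\sum_tv_t\otimes X_t\in(\R^p)^j$. Suppose that $\Omega=\var S\succeq I/4$, and let $S^\circ\sim N(0,\Omega)$. Give $(\R^p)^j$ the maximum of the norms of the $j$ components. Then every $1$-Lipschitz function $f$ satisfies
\[
|\E f(S)-\E f(S^\circ)|\le CW\sqrt{D\beta},\qquad\text{where }\beta=\sum_t|v_t|^4 .
\]
\end{lemma}

\begin{proof}
By approximation, we may assume that finitely many $F_m$ are nonzero and that $f$ has bounded smooth derivatives. Let $\epsilon'$ be an independent copy of the innovation sequence $\epsilon$, and put $\epsilon^s=s\epsilon+\sqrt{1-s^2}\,\epsilon'$. With $J$ the Jacobian of $S$ as a function of $\epsilon$, define
\[
\tau=\int_0^1J(\epsilon)J(\epsilon^s)^{\top}ds .
\]
The Gaussian covariance identity states that $\cov\{\varphi(\epsilon),\psi(\epsilon)\}=\int_0^1\E\langle\nabla\varphi(\epsilon),\nabla\psi(\epsilon^s)\rangle ds$ for Lipschitz $\varphi,\psi$. In particular $\E\tau=\Omega$. Take $S^\circ$ independent of $(\epsilon,\epsilon')$ and put $S_x=\sqrt x\,S+\sqrt{1-x}\,S^\circ$. The same identity, followed by integration by parts in $S^\circ$, gives
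\[
\frac d{dx}\E f(S_x)=\frac12\E\tr\{\nabla^2f(S_x)(\tau-\Omega)\}
=\frac{\E\langle\nabla f(S_x),(\tau-\Omega)\Omega^{-1}S^\circ\rangle}{2\sqrt{1-x}} .
\]
Integrating over $0<x<1$,
\begin{equation}\label{eq:stein}
|\E f(S)-\E f(S^\circ)|\le\E\|(\tau-\Omega)\Omega^{-1}S^\circ\| .
\end{equation}

Let $J_{m,t}$ be the Jacobian of $F_{m,t}$. Then
\[
\tau=\sum_{m,m'}\ \sum_{h=-m'}^m\ \sum_t\,(v_{t+h}v_t^{\top})\otimes\int_0^1J_{m,t+h}(\epsilon)J_{m',t}(\epsilon^s)^{\top}ds .
\]
Fix $m,m',h$. The $t$th term has operator norm at most $|v_{t+h}||v_t|a_ma_{m'}$, and the terms in one residue class of $t$ modulo $m+m'+1$ are independent. A sum of independent centered vectors of lengths at most $c_t$ has a length whose $L^k$ norm is at most $C(k\sum_tc_t^2)^{1/2}$ for $k\ge2$. This follows from its second moment and the bounded differences inequality. Summing over residue classes and over $h,m,m'$, we get for every fixed vector $a$,
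\begin{equation}\label{eq:conc}
\big\|\,|(\tau-\Omega)^{\top}a|\,\big\|_{L^k}\le C|a|\sqrt{k\beta}\sum_{m,m'}(m+m'+1)^{3/2}a_ma_{m'}\le C|a|\sqrt{k\beta} .
\end{equation}

Let $\mathcal A'$ consist of the vectors of $\mathcal A$ placed in one of the $j$ components. Let $\delta$ be the largest value of $|(\tau-\Omega)^{\top}(a-a')|/|a-a'|$ over distinct $a,a'\in\mathcal A'$. There are at most $4e^{2D}$ pairs, so \eqref{eq:conc} with $k=\max(2,D)$ gives $\E\delta\le C\sqrt{D\beta}$. Apply (F4) conditionally on $\tau$, using $\|\Omega^{-1/2}\|_{\op}\le2$. The right side of \eqref{eq:stein} is then at most $4jW\,\E\delta$, as required.

If $\|x\|=|Bx|$ for a matrix $B$, apply \eqref{eq:conc} with $k=2$ to each row of $B$ in each component. The square of the right side of \eqref{eq:stein} is at most $C\beta\tr(BB^{\top})=C\beta\,\E\|g\|^2\le C\beta W^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nongauss}]
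Let $\hat G(r)=P^*\{\|X(u)\|\ge r\}$. Let $X^\circ$ be the Gaussian series with the same autocovariances as $X$, and let $\bar G$ and $Z^\circ$ refer to $X^\circ$. We claim that there is a sequence $s=o(\sqrt b\,W)$, with $s\ge0$, such that for every nonrandom sequence $r$,
\begin{gather}
\bar G(r+s)-o_p(1)\le\hat G(r)\le\bar G(r-s)+o_p(1),\label{eq:a}\\
P(\|Z\|>r)\le P(\|Z^\circ\|\ge r-s)+o(1).\label{eq:b}
\end{gather}
In case (i) take $s=0$ and use Lemma~\ref{lem:fluct}(a).

In case (ii), $D/n=o(b)$, so we can choose $s=o(\sqrt b\,W)$ with $W\sqrt{D/n}=o(s)$. Let $f$ be any $1/s$-Lipschitz function of the norm with values in $[0,1]$. For good pairs, \eqref{eq:good} lets us apply Lemma~\ref{lem:stein} to $S=(X(u),X(u'))$, with the test functions $f(x)$ and $f(x)f(y)$. Each $M_t$ is binomial with mean at most $2$, so $\E\beta\le C/n$. Hence the first two moments of $\E^*f\{X(u)\}$ differ by $o(1)$ from those of $\E^*f\{X^\circ(u)\}$. The latter variable has variance $o(1)$, by (F3) and \eqref{eq:good}. Therefore
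\[
\E^*f\{X(u)\}=\E f\{X^\circ(u)\}+o_p(1).
\]
Taking $f$ to rise linearly on $[r,r+s]$ or on $[r-s,r]$ gives \eqref{eq:a}. Lemma~\ref{lem:stein} with $S=Z$ gives \eqref{eq:b}.

Now fix $\alpha'\in(\alpha,1/2)$ and define $r_0$ by $G(r_0)=\alpha'$, so that $r_0\ge W/2$. Let $r=r_0\|\var Z\|_{\op}^{1/2}+s$. By \eqref{eq:Z}, $r+s\le r_0\{1+o(\sqrt b)\}$. Lemma~\ref{lem:smooth}(a) with $\theta=0$, together with \eqref{eq:a}, gives $\hat G(r)\ge\alpha'-o_p(1)$. Thus $P(\hat q\ge r)\to1$. By \eqref{eq:b} and (F1), $P(\|Z\|>\hat q)\le\alpha'+o(1)$. Letting $\alpha'$ decrease to $\alpha$ proves the first assertion.

For the second, note that $G(q)=\alpha$, $q\ge z_\alpha\sigma$ and $s=o(q)$. By the slope bound in (F2), $G(yq)\le\bar\Phi(yz_\alpha)<\alpha$ for $y>1$, and $G(yq)\ge\bar\Phi(yz_\alpha)>\alpha$ for $0<y<1$. Also $\|\var X(u)-I\|_{\op}\to0$ in probability, by \eqref{eq:var}. So (F1) and \eqref{eq:a} give
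\[
\hat G(y^2q)\le\bar\Phi(yz_\alpha)+o_p(1)\quad(y>1),\qquad\hat G(y^2q)\ge\bar\Phi(yz_\alpha)-o_p(1)\quad(0<y<1).
\]
It follows that $\hat q/q\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The map $x\mapsto\sqrt3\{2\Phi(x)-1\}$ has Lipschitz constant below $2$, which gives (A.2). The cumulant generating function of one entry is
\[
\Lambda(s)=\log\frac{\sinh(\sqrt3s)}{\sqrt3s}=\sum_{k\ge1}\log\Big(1+\frac{3s^2}{\pi^2k^2}\Big),
\]
a strictly concave function of $s^2$ that vanishes at zero. Since $s\Lambda'(s)-\Lambda(s)$ increases from $0$ to $\infty$, the function $\{c+\Lambda(s)\}/s$ attains its minimum $x_c$ over $s>0$ at a point $s_c$. For $0<x<x_c$, Cram\'er's theorem shows that one coordinate of $\bar X_n$ exceeds $x$ with a probability of larger order than $1/p$. The coordinates are independent, so $P(\|\bar X_n\|>x)\to1$.

Let $\omega_n$ be the fraction of the indices $1\le t\le n$ with $w_t\ne0$. Its mean tends to $\omega=1-e^{-1}$, because $M_t$ is binomial with parameters $K$ and $l/N$ for $l\le t\le N$. Changing one $I_i$ changes $\omega_n$ by at most $2b$, so $\omega_n\to\omega$ in probability. By Jensen's inequality and Lemma~\ref{lem:w}(a),
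\[
\frac1n\sum_t\Lambda(s_cw_t)\le\omega_n\Lambda\big(s_c|u|/\sqrt{\omega_n}\big)\to\omega\Lambda\big(s_c/\sqrt\omega\big)<\Lambda(s_c)
\]
in probability. Chernoff's bound gives
\[
P(\|\bar X_n^*-\bar X_n\|\ge x\mid w)\le2p\exp\Big\{-ns_cx+\sum_t\Lambda(s_cw_t)\Big\}.
\]
Since $s_cx_c=c+\Lambda(s_c)$, the right side tends to zero in probability when $x<x_c$ is close enough to $x_c$. For such an $x$,
\[
\E\,\pv\le P(\|\bar X_n\|\le x)+P(\|\bar X_n^*-\bar X_n\|\ge x)\to0 .\qedhere
\]
\end{proof}

\bigskip
\centerline{\bf\large References}
\medskip

\rf Adler, R. J. and Taylor, J. E. (2007) {\it Random Fields and Geometry}. New York: Springer.

\rf Anderson, T. W. (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proceedings of the American Mathematical Society}, 6, 170--176.

\rf Arlot, S., Blanchard, G. and Roquain, E. (2010) Some nonasymptotic results on resampling in high dimension, I: Confidence regions. {\it Annals of Statistics}, 38, 51--82.

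\rf Bai, S., Taqqu, M. S. and Zhang, T. (2016) A unified approach to self-normalized block sampling. {\it Stochastic Processes and their Applications}, 126, 2465--2493.

\rf Borell, C. (1975) The Brunn--Minkowski inequality in Gauss space. {\it Inventiones Mathematicae}, 30, 207--216.

\rf Chang, J., Chen, X. and Wu, M. (2024) Central limit theorems for high dimensional dependent data. {\it Bernoulli}, 30, 712--742.

\rf Chatterjee, S. (2009) Fluctuations of eigenvalues and second order Poincar\'e inequalities. {\it Probability Theory and Related Fields}, 143, 1--40.

\rf Chernozhukov, V., Chetverikov, D. and Kato, K. (2013) Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\it Annals of Statistics}, 41, 2786--2819.

\rf Deng, H. (2020) Slightly conservative bootstrap for maxima of sums. arXiv preprint.

\rf Ehrhard, A. (1983) Sym\'etrisation dans l'espace de Gauss. {\it Mathematica Scandinavica}, 53, 281--301.

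\rf Fang, X. and Koike, Y. (2021) High-dimensional central limit theorems by Stein's method. {\it Annals of Applied Probability}, 31, 1660--1686.

\rf Giessing, A. and Fan, J. (2020) Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.

\rf Hall, P., Horowitz, J. L. and Jing, B.-Y. (1995) On blocking rules for the bootstrap with dependent data. {\it Biometrika}, 82, 561--574.

\rf Huang, Y. and Shao, X. (2016) Coverage bound for fixed-$b$ subsampling and generalized subsampling for time series. {\it Statistica Sinica}, 26, 1499--1524.

\rf Jammalamadaka, S. R. and Janson, S. (1986) Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances. {\it Annals of Probability}, 14, 1347--1358.

\rf Janson, S. (1997) {\it Gaussian Hilbert Spaces}. Cambridge University Press.

\rf Kiefer, N. M. and Vogelsang, T. J. (2005) A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. {\it Econometric Theory}, 21, 1130--1164.

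\rf K\"unsch, H. R. (1989) The jackknife and the bootstrap for general stationary observations. {\it Annals of Statistics}, 17, 1217--1241.

\rf Ledoux, M., Nourdin, I. and Peccati, G. (2015) Stein's method, logarithmic Sobolev and transport inequalities. {\it Geometric and Functional Analysis}, 25, 256--306.

\rf Liu, R. Y. and Singh, K. (1992) Moving blocks jackknife and bootstrap capture weak dependence. In {\it Exploring the Limits of Bootstrap} (R. LePage and L. Billard, eds.), 225--248. New York: Wiley.

\rf Shao, X. and Politis, D. N. (2013) Fixed $b$ subsampling and the block bootstrap: improved confidence sets based on $p$-value calibration. {\it Journal of the Royal Statistical Society, Series B}, 75, 161--184.

\rf Zhang, D. and Wu, W. B. (2017) Gaussian approximation for high dimensional time series. {\it Annals of Statistics}, 45, 1895--1919.

\rf Zhang, X. and Cheng, G. (2014) Bootstrapping high dimensional time series. arXiv preprint.

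\end{document}
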